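# Minimal times for boundary control of multi-dimensional discrete-velocity kinetic models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note asks how soon a discrete-velocity gas, linearized at a uniform steady state, can be brought exactly to equilibrium by valves and monitors covering the wall of its container. The container is a bounded convex domain, or a bounded Lipschitz domain satisfying a non-degeneracy condition. Let $T_{\min}$ and $T_{\max}$ be the smallest and largest of the free crossing times of the velocities. For every constant collision matrix, the threshold for exact controllability is $T_{\max}$. If the characteristic polynomial is irreducible, approximate controllability holds beyond $T_{\min}$, and this is sharp in centrally symmetric convex containers. A linear feedback with memory that reads only the outflow can reach equilibrium at any time beyond $2T_{\max}$. No well-posed feedback does so before $2T_{\max}$ if a velocity attaining $T_{\max}$ is coupled by collisions to its opposite and their line contains no third velocity. For the coplanar model in a rectangle, an arbitrarily small collision rate therefore doubles the optimal settling time.

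## I. Introduction

Discrete-velocity models replace the Boltzmann equation by finitely many transport equations coupled through collisions [5], [16]. Yang and Yong [22] studied such a gas in a container whose wall carries valves, which set the inflow, and monitors, which read the outflow. For linearized models without static particles, they found a family of feedback laws giving exponential decay. The simplest one holds the inflow at its equilibrium value. Without collisions, this law flushes out every disturbance in finite time. With collisions, particles can be turned back before they reach the wall. We ask whether the same valves and monitors can still restore equilibrium exactly, and how much time the collisions cost.

Much is known in one space dimension. With controls at both ends, exact controllability holds beyond the longest crossing time for arbitrary source terms [14]. With controls at one end, the minimal time is more delicate; see [3], [9] and the survey [10]. Backstepping designs combine an observer with a state feedback and reach equilibrium in twice the time needed by each [1], [8]. We know of no published proof that this doubling is necessary.

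In several dimensions, Lyapunov methods give exponential decay [6], [22], also for numerical schemes [23] and for quasi-linear systems with non-characteristic boundaries [21]. The results closest to ours are the observability and controllability theorems obtained from Carleman estimates [4], [12], [15], where the time is determined by the weight. The usual quadratic weight, as in [12], requires twice the circumradius of the container divided by the smallest speed. For the unit square and the coplanar model of [22], this exceeds the crossing time by the factor $\sqrt2$. For non-convex containers the factor can be arbitrarily large.

The purpose of this note is to find the sharp times for containers satisfying Assumption 1 below, which covers all bounded convex domains. If the initial state is known, collisions cost no time at all. Under an irreducibility condition they can even shorten approximate control, from $T_{\max}$ to $T_{\min}$. If the controller sees only the outflow, any time beyond $2T_{\max}$ suffices. The factor two cannot be reduced when the model has a head-on coupling as in Assumption 2.

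The main tool is that the support of a nonzero, spatially compactly supported solution always contains an entire free-flight line. This is in the spirit of the propagation of analytic singularities [7, Chapter 8], and we prove it directly with the cut-off functions of that theory. A related use of complex analysis, through Titchmarsh's theorem, appears in one dimension in [9]. We also use extension to the whole space [18], localized high-frequency solutions [17], and a compactness–uniqueness argument [2]. The last has to be localized in frequency, because collisions are not a compact perturbation of free transport in several dimensions.

Section II describes the setting. Section III states and proves the results, and Section IV applies them to the coplanar model. Well-posedness is treated in the Appendix.

## II. Preliminaries

Let $d\ge2$, let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain with outward normal $\mathbf n$, and let $S=\{u_1,\dots,u_n\}\subset\mathbb R^d$ consist of distinct velocities. Put $\Lambda(\xi)=\operatorname{diag}(u_1\cdot\xi,\dots,u_n\cdot\xi)$. The number densities satisfy
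$$
\tilde f_t+\Lambda(\nabla)\tilde f=Q(\tilde f), \tag{1}
$$
where the binary collision term $Q$ is homogeneous and quadratic. Let $f_e$ have positive components and satisfy $Q(f_e)=0$. Linearization at $f_e$ gives
$$
\mathcal Pf:=f_t+\Lambda(\nabla)f-Mf=0. \tag{2}
$$
For the models in [22], $M=-\mathcal L(f_e)\Lambda_0$ with $\mathcal L(f_e)$ symmetric and $\Lambda_0$ positive diagonal. Here $M$ may be any real constant matrix. The adjoint system is
$$
\mathcal P'g:=g_t+\Lambda(\nabla)g+M^Tg=0,
$$
which is (2) with $-M^T$ in place of $M$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2$ in $x$.

For $\zeta\in\mathbb C^d$ set
$$
A(\zeta)=M-i\Lambda(\zeta),\qquad p(\lambda,\zeta)=\det(\lambda I-A(\zeta)).
$$
On the whole space, (2) is solved by the group $E(t)$ with Fourier multiplier $e^{tA(\xi)}$. Its norm on each $H^s(\mathbb R^d)$ is at most $e^{|t||M|}$. Iterating Duhamel's formula shows that
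$$
\operatorname{supp}E(t)f_0\subset\operatorname{supp}f_0+t\operatorname{conv}S,\qquad t\in\mathbb R. \tag{3}
$$

The crossing time of the velocity $u_j$ is
$$
T_j=\sup\{T:\ x+[0,T]u_j\subset\Omega\ \text{ for some }x\}. \tag{4}
$$
We put $T_{\min}=\min_jT_j$ and $T_{\max}=\max_jT_j$. Static particles are allowed and have $T_j=\infty$.

**Assumption 1.** (a) There is $N_0$ such that each line parallel to a nonzero velocity meets $\Omega$ in at most $N_0$ intervals. (b) The numbers $T_j$ do not change when $\Omega$ is replaced by $\bar\Omega$ in (4).

Every bounded convex domain satisfies this assumption, and so does, for example, an annulus.

Let $\Gamma_j^\pm=\{x\in\partial\Omega:\pm u_j\cdot\mathbf n>0\}$. The *inflow* is $b=(f_j|_{\Gamma_j^-})_j$ and the *outflow* is $y=(f_j|_{\Gamma_j^+})_j$. We use the norm
$$
\|b\|_\tau^2=\sum_{j=1}^n\int_0^\tau\!\!\int_{\Gamma_j^-}|b_j|^2\,|u_j\cdot\mathbf n|\,d\Gamma\,dt,
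$$
and define $\|y\|_\tau$ in the same way. Controls are inflows of finite norm. The following facts are proved in the Appendix.

**Lemma 1.** *Let Assumption 1(a) hold and let $T>0$.*

*(i) Given $f_0\in L^2(\Omega)$, an inflow $b$ and $h\in L^2((0,T)\times\Omega)$, the equation $\mathcal Pf=h$ has a unique solution $f\in C([0,T];L^2(\Omega))$ with these data. It satisfies*
$$
\sup_{t\le T}\|f(t)\|+\|y\|_T\le C\big(\|f_0\|+\|b\|_T+\|h\|_{L^2}\big). \tag{5}
$$

*(ii) If $F\in C([0,T];L^2(\mathbb R^d))$ and $\mathcal PF=h\in L^2$, then $F|_\Omega$ is such a solution. Its inflow satisfies $\|b\|_T\le C(\|F(0)\|+\|h\|_{L^2})$.*

*(iii) If $b=0$, $h=0$, and $f$ and $f_0$ are extended by zero outside $\Omega$, then*
$$
\sup_{t\le T}\|E(t)f_0-f(t)\|_{L^2(\mathbb R^d)}\le C\|y\|_T. \tag{6}
$$

If $f$ solves (2) and $w$ is smooth and supported away from $\partial\Omega$, then, whatever the inflow,
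$$
\frac d{dt}\langle f,w\rangle=\langle f,\mathcal P'w\rangle. \tag{7}
$$

System (2) is *exactly*, *approximately* or *null controllable* in time $T$ if, for every $f_0\in L^2(\Omega)$, the set of reachable states $f(T)$ equals $L^2(\Omega)$, is dense in it, or contains $0$, respectively.

A *feedback law* on $[0,T]$ is a map $y\mapsto b$ such that, for each $\tau\le T$, the restriction of $b$ to $(0,\tau)$ depends only on that of $y$. It may be nonlinear, non-local and time-dependent, and it may have memory. Let $y^0$ be the outflow that $f_0$ produces under zero inflow. We call the law *admissible* if the closed loop has a unique solution for each $f_0$ and
$$
\|b\|_\tau\le C\|y^0\|_\tau,\qquad 0<\tau\le T, \tag{8}
$$
with $C$ independent of $f_0$. The constant may be arbitrarily large.

**Remark 1.** Condition (8) expresses well-posedness of the loop. By Lemma 1, $y=y^0+Gb$ with $G$ bounded and causal. A bounded causal linear law $b=Ky$ is therefore admissible whenever $I-GK$ has a bounded causal inverse. The Lyapunov inequality in [22] shows that $G$ has norm at most one for the weights used there. Hence the linear laws of that paper are admissible when their gain bounds hold strictly.

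The lower bound for feedback laws uses one more assumption.

**Assumption 2.** There are $k\ne l$ such that $u_l=-u_k$, $T_k=T_{\max}$ and $M_{kl}M_{lk}>0$, and the line $\mathbb Ru_k$ contains no other velocity.

For the models in [22], the condition $M_{kl}M_{lk}>0$ just means that $\mathcal L_{kl}(f_e)\ne0$.

## III. Main results

The first result concerns controls chosen with knowledge of the initial state.

**Theorem 1.** *Let Assumption 1 hold and let $M$ be any real constant matrix.*

*(i) System (2) is exactly controllable in every time $T>T_{\max}$. It is not null controllable in any time $T<T_{\max}$.*

*(ii) Suppose that $p$ is irreducible over $\mathbb C$ and $T>T_{\min}$. Then (2) is approximately controllable in time $T$, and the inflow and outflow on $(0,T)$ determine $f_0$. If $\Omega$ is convex and centrally symmetric, both properties fail for every $T<T_{\min}$.*

The second concerns controls computed from the outflow.

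**Theorem 2.** *Let Assumption 1 hold and let $M$ be any real constant matrix.*

*(i) For each $T>2T_{\max}$ there is an admissible linear feedback law such that $f(T)=0$ for all $f_0\in L^2(\Omega)$.*

*(ii) Let Assumption 2 hold as well, and let $0<T<2T_{\max}$. Then there is $c>0$ such that every admissible feedback law satisfies*
$$
\sup_{f_0\ne0}\frac{\|f(T)\|}{\|f_0\|}\ge c .
$$

The proofs rest on three lemmas. In the first two, $M$ is allowed to be complex.

**Lemma 2.** *Let $f(t)=E(t)f_0$, where $0\ne f_0\in L^2(\mathbb R^d)$ has compact support. Then, for some $j$, there is $x\in\mathbb R^d$ such that*
$$
x+tu_j\in\operatorname{supp}f(t)\qquad\text{for all }t\in\mathbb R .
$$
*If $p$ is irreducible, there is such a point for every $j$.*

*Proof.* Call $\theta\in\mathbb R^d$ *generic* if the numbers $u_j\cdot\theta$ are distinct, and fix such a $\theta$. Choose $\delta>0$ so that the numbers $u_j\cdot\zeta$ remain distinct on the polydisc
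$$
D=\{\zeta\in\mathbb C^d:|\zeta-\theta|_\infty\le2\delta\}.
$$
Since $z^{-1}A(z\zeta)=-i\Lambda(\zeta)+z^{-1}M$, there is $R$ such that $A(z\zeta)$ has simple eigenvalues for all $\zeta\in D$ and all complex $z$ with $|z|\ge R$. These eigenvalues $\lambda_j$ and their spectral projections $\Pi_j$ are holomorphic, and
$$
|\lambda_j(z\zeta)+iz\,u_j\cdot\zeta|+|\Pi_j(z\zeta)|\le C. \tag{9}
$$

Fix an index $j$ for which no point $x$ as in the statement exists. We shall prove that
$$
F(z):=\Pi_j(z\theta)\hat f_0(z\theta)=0,\qquad |z|\ge R. \tag{10}
$$

**Step 1: $F$ decays exponentially on the positive axis.** The compact sets $K_t=\operatorname{supp}f(t)-tu_j$ have empty intersection, so finitely many of them do. Hence there are $t_1,\dots,t_L$ and $\rho>0$ such that each point of $\mathbb R^d$ has $|\cdot|_\infty$-distance at least $\rho$ from one of the sets $K_{t_1},\dots,K_{t_L}$. In this step $t$ is one of these times, and constants do not depend on the parameters $m$ and $N$ below.

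For each integer $m\ge1$ there is a smooth function $\chi_m$, supported in $\{|\xi-\theta|_\infty<\delta\}$, with
$$
\chi_m(\theta)=1,\qquad|\partial^\alpha\chi_m|\le(Cm)^{|\alpha|}\quad\text{for }|\alpha|\le m.
$$
It is obtained by convolving the indicator function of a cube with $m$ mollifiers of width $\delta/(4m)$; see [7, Section 1.4]. For real $N\ge R$, define $g$ by
$$
\hat g(\xi)=\chi_m(\xi/N)\,\Pi_j(\xi)\hat f_0(\xi).
$$
We have $\Pi_j\hat f(t)=e^{t\lambda_j}\Pi_j\hat f_0$. Therefore $g=k_t*f(t,\cdot+tu_j)$, where
$$
k_t(x)=\Big(\frac N{2\pi}\Big)^d\int e^{iNx\cdot\xi}\chi_m(\xi)\,a_t(N\xi)\,d\xi,\qquad
a_t(\xi)=e^{-t(\lambda_j(\xi)+iu_j\cdot\xi)}\,\Pi_j(\xi).
$$

By (9), $\zeta\mapsto a_t(N\zeta)$ is bounded on $D$ uniformly in $N$. By Cauchy's inequalities, its derivatives of order $r\le m$ are at most $C(m/\delta)^r$ on $\operatorname{supp}\chi_m$. We integrate by parts $m$ times in the variable corresponding to the largest component of $x$. Leibniz's rule gives
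$$
|k_t(x)|\le CN^d\Big(\frac{C_1m}{N|x|_\infty}\Big)^m .
$$
Take $m=\lfloor\rho N/(eC_1)\rfloor$, with $N$ so large that $m\ge d+1$. Then
$$
\int_{|x|_\infty\ge\rho}|k_t(x)|\,dx\le CN^de^{-m}.
$$

The function $f(t,\cdot+tu_j)$ is supported in $K_t$. At each $x$ we evaluate $g(x)$ by the convolution formula for a time $t$ such that $x$ has distance at least $\rho$ from $K_t$. This yields, for some $c>0$,
$$
|F(N)|=|\hat g(N\theta)|\le\|g\|_{L^1}\le CN^de^{-m}\sum_{q=1}^L\|f(t_q)\|_{L^1}\le Ce^{-cN}.
$$

**Step 2: $F$ vanishes.** Since $f_0$ has compact support, (9) gives $|F(z)|\le Ce^{a|\operatorname{Im}z|}$ for some $a$. Thus $e^{iaz}F(z)$ is bounded and holomorphic on $\{\operatorname{Im}z>0,\ |z|>R\}$, and continuous up to the boundary. The map $w=z+R^2/z$ takes this region conformally onto the upper half-plane.

A bounded holomorphic function $H\not\equiv0$ on that half-plane satisfies [13, Chapter III]
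$$
\int_{\mathbb R}\frac{\log|H(w)|}{1+w^2}\,dw>-\infty .
$$
By Step 1, this integral diverges for each component of our function. This proves (10).

**Step 3: conclusion.** Suppose that no index has the asserted property. Summing (10) over $j$ shows that the entire function $z\mapsto\hat f_0(z\theta)$ vanishes. Generic vectors $\theta$ are dense, so $f_0=0$, a contradiction.

Now let $p$ be irreducible, and suppose that a single index $j$ fails. Applying (10) to all real vectors near $\theta$, we see that $\Pi_j\hat f_0$ vanishes on an open subset of $\mathbb R^d$, and hence on an open subset of $\mathbb C^d$. Let
$$
X=\{(\lambda,\zeta):\ p(\lambda,\zeta)=0,\ A(\zeta)\text{ has }n\text{ distinct eigenvalues}\}.
$$
This is a smooth, nonempty, Zariski-open subset of an irreducible variety. It is therefore a connected complex manifold [19, Chapter 7]. Let $\Pi(\lambda,\zeta)$ be the spectral projection of $A(\zeta)$ for the eigenvalue $\lambda$. The function $\Pi(\lambda,\zeta)\hat f_0(\zeta)$ is holomorphic on $X$ and vanishes on an open subset, so it vanishes identically. Summing over the $n$ eigenvalues again gives $f_0=0$. ∎

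Lemma 2 holds for all constant matrices. This allows us to turn it into an estimate.

**Lemma 3.** *Let Assumption 1(b) hold and let $T>T_{\max}$. There is a real smooth function $\chi$, equal to $0$ on $\bar\Omega$ and to $1$ outside a compact set, such that for each $s\in\mathbb R$*
$$
\|g_0\|_{H^s}^2\le C_s\int_0^T\|\chi E(t)g_0\|_{H^s}^2\,dt,\qquad g_0\in H^s(\mathbb R^d). \tag{11}
$$

*Proof.* Put $\Omega_r=\{x:\operatorname{dist}(x,\Omega)\le r\}$. By Assumption 1(b) and compactness, there is $r>0$ such that $K=\Omega_{3r}$ contains no segment $x+[0,T]u_j$. Take $\chi=0$ on $\Omega_r$ and $\chi=1$ outside $\Omega_{2r}$. We write $g(t)=E(t)g_0$.

**Step 1: an estimate uniform in the frequency.** We claim that for each $\varepsilon>0$ there is $C_\varepsilon$ such that, for all $\eta\in\mathbb R^d$ and $g_0\in H^1$,
$$
\|g_0\|^2\le C_\varepsilon\int_0^T\|g(t)\|_{L^2(\mathbb R^d\setminus K)}^2\,dt+\varepsilon\|(\nabla-i\eta)g_0\|^2 . \tag{12}
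$$
Otherwise there are vectors $\eta_m$ and solutions $g^m$ with
$$
\|g^m(0)\|=1,\qquad\|(\nabla-i\eta_m)g^m(0)\|^2\le\varepsilon^{-1},\qquad\int_0^T\|g^m\|^2_{L^2(\mathbb R^d\setminus K)}\,dt\to0 .
$$
The functions $w_j^m=e^{-i\eta_m\cdot(x-tu_j)}g_j^m$ satisfy
$$
(\partial_t+u_j\cdot\nabla)w_j^m=\sum_{q=1}^nM_{jq}\,e^{it\eta_m\cdot(u_j-u_q)}w_q^m .
$$
The coefficients are bounded and independent of $x$. Hence $w^m$ is bounded in $C([0,T];H^1)$ and $\partial_tw^m$ is bounded in $C([0,T];L^2)$. By the theorems of Rellich and Arzelà–Ascoli, a subsequence converges in $C([0,T];L^2_{\rm loc})$ to a function $w$ supported in $[0,T]\times K$. This limit is nonzero, because $\|w^m(t)\|\ge e^{-T|M|}$ while the part of $w^m$ outside $K$ tends to zero in $L^2((0,T)\times\mathbb R^d)$.

After a further extraction, each sequence $\eta_m\cdot(u_j-u_q)$ either converges or tends to infinity in modulus. Write $j\sim q$ in the first case. This is an equivalence relation. Choosing one index in each class, we find real numbers $c_j$ such that the finite limits equal $c_j-c_q$. The terms with $j\not\sim q$ tend to zero as distributions, by the Riemann–Lebesgue lemma. Thus $v_j=e^{-itc_j}w_j$ satisfies
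$$
(\partial_t+u_j\cdot\nabla)v_j=-ic_jv_j+\sum_{q\sim j}M_{jq}v_q .
$$
This is a system of the form (2) with another constant matrix. By Lemma 2, $K$ contains a segment $x+[0,T]u_j$. This contradiction proves (12).

**Step 2: integration over the frequencies.** Fix a nonzero $\varphi\in C_c^\infty(\{|x|<r\})$ and put $\varphi_\eta=e^{i\eta\cdot x}\varphi$. For $g_0\in H^s$, the function $\varphi_\eta*g$ is a solution with data in $H^1$. Outside $K$ it equals $\varphi_\eta*(\chi g)$. By (12) and Plancherel's theorem,
$$
\int\big(1-\varepsilon|\xi-\eta|^2\big)|\hat\varphi(\xi-\eta)|^2|\hat g_0(\xi)|^2d\xi
\le C_\varepsilon\int_0^T\!\!\int|\hat\varphi(\xi-\eta)|^2|\widehat{\chi g}(t,\xi)|^2d\xi\,dt .
$$
Multiply by $(1+|\eta|^2)^s$ and integrate in $\eta$. Since $\hat\varphi$ decays rapidly, the two integrals
$$
\int(1+|\eta|^2)^s\,|\xi-\eta|^{2\nu}\,|\hat\varphi(\xi-\eta)|^2\,d\eta,\qquad\nu=0,1,
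$$
are bounded above and below by positive multiples of $(1+|\xi|^2)^s$. These multiples do not depend on $\varepsilon$. Taking $\varepsilon$ small gives (11). ∎

The last lemma shows that velocities lying on a common hyperplane form a closed subsystem at high frequency. It is an elementary case of resonant geometric optics [11].

**Lemma 4.** *Let $\eta\in\mathbb R^d\setminus\{0\}$, $\omega\in\mathbb R$ and $J=\{j:u_j\cdot\eta=\omega\}$. Put $\phi=\eta\cdot x-\omega t$. Let $v$ be real and smooth, with compact support in $[t_0,t_1]\times\Omega$. Suppose that $v_j=0$ for $j\notin J$ and $(\mathcal Pv)_j=0$ for $j\in J$. Then there are real smooth functions $v^N$, supported in $\operatorname{supp}v$, such that*
$$
v^N=\cos(N\phi)\,v+O(1/N),\qquad\mathcal Pv^N=O(1/N)
$$
*uniformly as $N\to\infty$. The same holds for $\mathcal P'$.*

*Proof.* Put $r_j=(Mv)_j/(u_j\cdot\eta-\omega)$ for $j\notin J$, and $r_j=0$ for $j\in J$. Set
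$$
v^N=\cos(N\phi)\,v+N^{-1}\sin(N\phi)\,r .
$$
We have $(\Lambda(\eta)-\omega)v=0$ and $(\Lambda(\eta)-\omega)r=-\mathcal Pv$. Hence $\mathcal Pv^N=N^{-1}\sin(N\phi)\,\mathcal Pr$. ∎

**Proof of Theorem 1.** (i) Let $T>T_{\max}$ and consider
$$
\mathcal R:L^2(0,T;H^s(\mathbb R^d))\to H^s(\mathbb R^d),\qquad
\mathcal Rh=\int_0^TE(T-t)\,\chi h(t)\,dt . \tag{13}
$$
Its transpose maps $g_T\in H^{-s}$ to $\chi g$, where $\mathcal P'g=0$ and $g(T)=g_T$. Lemma 3, applied with $-M^T$ and $-s$, shows that the transpose is bounded below. Thus $\mathcal R$ has a bounded linear right inverse $\mathcal R^\dagger$.

Take $s=0$ and extend $f_0,f_1\in L^2(\Omega)$ by zero. With $h=\mathcal R^\dagger(f_1-E(T)f_0)$, the solution of $\mathcal PF=\chi h$ with $F(0)=f_0$ satisfies $F(T)=f_1$. Since $\chi=0$ on $\Omega$, Lemma 1(ii) shows that the inflow of $F|_\Omega$ steers (2) from $f_0$ to $f_1$. This control is a bounded linear function of $(f_0,f_1)$.

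Now let $T<T_k$ for some $k$. Choose a generic $\eta\neq0$ and $\omega=u_k\cdot\eta$, so that $J=\{k\}$. Choose a nonzero $\psi\in C_c^\infty$ with $\operatorname{supp}\psi+[0,T]u_k\subset\Omega$. Lemma 4 for $\mathcal P'$ applies to
$$
w=e^{-M_{kk}t}\,\psi(x-tu_k)\,e_k,
$$
where $e_k$ is the $k$-th unit vector of $\mathbb R^n$.

Suppose that (2) is null controllable in time $T$. By the open mapping theorem, null controls can be chosen with $\|b\|_T\le C\|f_0\|$. For $f_0=w^N(0)$, the controlled solutions are then bounded in $L^2$ uniformly in $N$, and (7) gives
$$
0=\langle f(T),w^N(T)\rangle=\|w^N(0)\|^2+O(1/N)\longrightarrow\tfrac12\|\psi\|^2 .
$$
This is a contradiction.

(ii) Let $f$ solve (2) with $b=0$ and $y=0$ on $(0,T)$. By (6), $E(t)f_0$ is supported in $\bar\Omega$ for $0\le t\le T$. If $f_0\ne0$, Lemma 2 and Assumption 1(b) give $T\le T_j$ for every $j$. Hence the boundary values determine $f_0$ when $T>T_{\min}$.

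Next let $g_T$ be orthogonal to all states reachable from $0$. Solve $\mathcal P'g=0$ backwards from $g(T)=g_T$, with $g_j=0$ on $\Gamma_j^+$. Green's formula (16) shows that $g_j=0$ on $\Gamma_j^-$ as well. The function $g(T-t)$ solves a system of the form (2) with velocities $-u_j$ and matrix $M^T$. That system has the same crossing times, and its characteristic polynomial $p(\lambda,-\zeta)$ is irreducible. By the preceding paragraph, $g_T=0$. This proves approximate controllability.

Finally, let $\Omega=-\Omega$ be convex and let $T<T_{\min}$. If $x$ and $x+Tu_j$ lie in $\Omega$, so do $-x$ and the midpoint $Tu_j/2$. Consequently $t\operatorname{conv}S\subset\Omega$ for $|t|\le T/2$. By (3), a smooth whole-space solution supported near the origin at time $T/2$ stays away from $\partial\Omega$ throughout $[0,T]$. For $\mathcal P$ this gives a nonzero solution with zero inflow and outflow. For $\mathcal P'$ it gives, by (7), a nontrivial linear functional of $f(T)$ that no control can change. ∎

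**Proof of Theorem 2.** Put $\tau=T/2$.

(i) Apply zero inflow on $(0,\tau)$ and extend $f$ by zero. Then $\chi E(t)f_0=\chi(E(t)f_0-f(t))$. Since $\tau>T_{\max}$, estimates (11) and (6) give
$$
\|f_0\|\le C\|y^0\|_\tau . \tag{14}
$$
Hence $f_0$, and with it $f(\tau)$, is recovered from the outflow on $(0,\tau)$ by a bounded linear operator. On $(\tau,T)$ apply the control from Theorem 1(i) that steers $f(\tau)$ to zero. The resulting law is linear and causal, its closed loop is uniquely solvable, and (8) holds.

(ii) We construct a disturbance that is almost invisible during $(0,\tau)$, and has a component that is almost out of reach during $(\tau,T)$.

**Step 1: two solutions of the head-on subsystem.** Since $\tau<T_k$, we can choose the origin and a ball $B$ around it so that
$$
\bar B+[-\tau/2,\tau/2]\,u_k\subset\Omega .
$$
By Assumption 2 there is a nonzero $\eta\perp u_k$ with $u_j\cdot\eta\ne0$ for all $j\ne k,l$. With $\omega=0$ we then have $J=\{k,l\}$. Let $E_J(t)$ be the whole-space group of the $2\times2$ system obtained by keeping the rows and columns $k,l$ in (2). Take a nonzero $\varphi\in C_c^\infty(B)$ with $\varphi\ge0$, and set
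$$
\begin{aligned}
v(t)&=E_J(t-\tau/2)\,\varphi e_k,&&0\le t\le\tau,\\
w(t)&=E_J(3\tau/2-t)^*\,\varphi e_l,&&\tau\le t\le T .
\end{aligned}
$$
By (3) for the subsystem, both functions are supported in $B+[-\tau/2,\tau/2]u_k$. They satisfy the hypotheses of Lemma 4 for $\mathcal P$ and $\mathcal P'$, respectively.

We claim that
$$
\kappa:=\langle v(\tau),w(\tau)\rangle=\langle E_J(\tau)\varphi e_k,\varphi e_l\rangle\ne0 .
$$
Iterating Duhamel's formula in the off-diagonal entries gives the classical solution of the telegraph system:
$$
\big(E_J(\tau)\varphi e_k\big)_l(x)=\int_0^\tau\gamma(a)\,\varphi\big(x-(2a-\tau)u_k\big)\,da,
$$
$$
\gamma(a)=M_{lk}\,e^{aM_{kk}+(\tau-a)M_{ll}}\sum_{m\ge0}\frac{\big(M_{kl}M_{lk}\,a(\tau-a)\big)^m}{(m!)^2}.
$$
Here $a$ is the total time spent with velocity $u_k$, and the $m$-th term accounts for $2m+1$ changes of velocity. Since $M_{kl}M_{lk}>0$, the function $\gamma$ has a strict constant sign. The number $\langle\varphi(\cdot-(2a-\tau)u_k),\varphi\rangle$ is non-negative, and it is positive for $a$ near $\tau/2$. The claim follows.

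**Step 2: the closed loop.** Fix an admissible law and take $f_0=v^N(0)$. The constants in the $O$-terms below may depend on the law.

On $(0,\tau)$, the difference between the zero-inflow solution and $v^N$ has zero initial data, zero inflow and a source of size $O(1/N)$. Since $v^N$ has no outflow, (5) gives $\|y^0\|_\tau=O(1/N)$. Also $\|y^0\|_T=O(1)$. By (8),
$$
\|b\|_\tau=O(1/N),\qquad\|b\|_T=O(1).
$$
Using (5) again, we see that the closed-loop solution is bounded in $C([0,T];L^2)$ and that $\|f(\tau)-v^N(\tau)\|=O(1/N)$. Now (7) on $(\tau,T)$ yields
$$
\langle f(T),w^N(T)\rangle=\langle v^N(\tau),w^N(\tau)\rangle+O(1/N)\longrightarrow\kappa/2 .
$$
Moreover, $\|f_0\|\,\|w^N(T)\|\to\frac12\|v(0)\|\,\|w(T)\|$. Therefore
$$
\liminf_{N\to\infty}\frac{\|f(T)\|}{\|f_0\|}\ge c:=\frac{|\kappa|}{\|v(0)\|\,\|w(T)\|}>0,
$$
and $c$ does not depend on the law. ∎

Because Lemma 3 holds in every Sobolev space, local exact controllability of the nonlinear model follows with no loss of time.

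**Corollary 3.** *Let Assumption 1 hold, and let $T>T_{\max}$ and $s>d/2$. Any two states sufficiently close to $f_e$ in $H^s(\Omega)$ are the values at times $0$ and $T$ of a solution $\tilde f\in C([0,T];H^s(\Omega))$ of (1) with positive components.*

*Proof.* Since $Q$ is quadratic, $f=\tilde f-f_e$ must satisfy $\mathcal Pf=Q(f)$. Extend the two prescribed deviations to small functions $f_0,f_1\in H^s(\mathbb R^d)$. For $F\in Y:=C([0,T];H^s(\mathbb R^d))$, put
$$
h=\mathcal R^\dagger\Big(f_1-E(T)f_0-\int_0^TE(T-t)Q(F(t))\,dt\Big).
$$
Let $\Phi(F)$ solve $\mathcal P\Phi(F)=Q(F)+\chi h$ with initial value $f_0$. Its value at time $T$ is $f_1$. As $H^s$ is an algebra,
$$
\begin{aligned}
\|\Phi(F)\|_Y&\le C\big(\|f_0\|_{H^s}+\|f_1\|_{H^s}+\|F\|_Y^2\big),\\
\|\Phi(F_1)-\Phi(F_2)\|_Y&\le C\big(\|F_1\|_Y+\|F_2\|_Y\big)\|F_1-F_2\|_Y .
\end{aligned}
$$
Thus $\Phi$ has a fixed point $F$ in a small ball of $Y$, and $\tilde f=f_e+F|_\Omega$ solves (1). Positivity follows from the embedding $H^s\subset L^\infty$. ∎

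**Remark 2.** Theorem 1(i) is false for smooth matrices $M(x)$. It therefore cannot follow from a weighted energy estimate that absorbs arbitrary bounded source terms. The following example is modelled on Tartar's four-point configuration [20].

Take $u_1=(1,0)$ and $u_2=(0,1)$. Let $\alpha$ be smooth, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Let $\beta\in C_c^\infty(-2,2)$ equal $1$ on $[-1,1]$. Put
$$
\begin{aligned}
a_1(x)&=\beta(x_2)\,\alpha(10-x_1)+\beta(x_2-10)\,\alpha(x_1),\\
a_2(x)&=\beta(x_1-10)\,\alpha(10-x_2)+\beta(x_1)\,\alpha(x_2).
\end{aligned}
$$
Then $a_2=1$ wherever $\partial_1a_1\ne0$, and $a_1=1$ wherever $\partial_2a_2\ne0$. Hence $g_j=a_j(x)\beta(x_1+x_2-t)$ satisfies
$$
(\partial_t+\partial_1)g_1=(\partial_1a_1)\,g_2,\qquad(\partial_t+\partial_2)g_2=(\partial_2a_2)\,g_1 .
$$
For $|t|\le R$, this solution is supported inside a pinwheel made of four rectangles of width $6$ and length $R+O(1)$. That container satisfies Assumption 1 with $T_{\max}=R+O(1)$. Regarding $g$ as an adjoint solution in (7), we see that even approximate controllability fails in time $2R$.

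## IV. Applications to the 2-D coplanar model

Let $\Omega=(0,\ell_1)\times(0,\ell_2)$ with $\ell_1\le\ell_2$, and let
$$
u_1=-u_2=(U,0),\qquad u_3=-u_4=(0,U),\qquad U>0 .
$$
The collision term is $Q(\tilde f)=\sigma(\tilde f_3\tilde f_4-\tilde f_1\tilde f_2)(1,1,-1,-1)^T$. At any positive uniform steady state,
$$
M=-\sigma\,(1,1,-1,-1)^T\,(f_2^e,\ f_1^e,\ -f_4^e,\ -f_3^e).
$$
Assumption 1 holds with $T_{\min}=\ell_1/U$ and $T_{\max}=\ell_2/U$. For $\sigma>0$, Assumption 2 holds with $(k,l)=(3,4)$, since $M_{34}M_{43}=\sigma^2f_3^ef_4^e>0$.

We next check that $p$ is irreducible for $\sigma>0$. Put $z_j=\lambda+iu_j\cdot\zeta$. Since $M$ has rank one, $p=p_4+p_3$, where
$$
p_4=z_1z_2z_3z_4,\qquad
p_3=\sigma\big(f_2^e\,z_2z_3z_4+f_1^e\,z_1z_3z_4+f_4^e\,z_1z_2z_4+f_3^e\,z_1z_2z_3\big).
$$
The linear forms $z_j$ are pairwise non-proportional, so none of them divides $p_3$. Thus $p_3$ and $p_4$ are coprime. The difference between the highest and lowest degree of a polynomial is additive under multiplication, and it equals one for $p$. In any factorization of $p$, one factor is therefore homogeneous. That factor divides both $p_3$ and $p_4$, so it is constant.

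Theorems 1 and 2 now give the last column of the following table. Each property holds for all times above the listed value and fails for all times below it. The column $\sigma=0$ is immediate from the free flights, with zero inflow as the optimal feedback.

| Property | $\sigma=0$ | every $\sigma>0$ |
|---|---|---|
| Approximate controllability | $\ell_2/U$ | $\ell_1/U$ |
| Exact or null controllability | $\ell_2/U$ | $\ell_2/U$ |
| Return to equilibrium by an admissible feedback | $\ell_2/U$ | $2\ell_2/U$ |

The first and third thresholds are independent of $\sigma>0$ and of $f_e$. The third always jumps at $\sigma=0$, and the first does so whenever $\ell_1<\ell_2$.

For the unit square treated in [22], the lower bound $2/U$ does not even require (8). It holds for every feedback law whose closed loop is uniquely solvable on each interval $[0,\tau]$, $\tau\le T$.

To see this, let $\tau=T/2<1/U$, and in the proof of Theorem 2(ii) take $B$ to be a small ball at the centre of the square. Let $V$ and $W$ be the whole-space solutions of $\mathcal PV=0$ and $\mathcal P'W=0$ with
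$$
V(\tau/2)=v^N(\tau/2),\qquad W(3\tau/2)=w^N(3\tau/2).
$$
They differ from $v^N$ and $w^N$ by $O(1/N)$ in $L^2$. Hence $\langle V(\tau),W(\tau)\rangle\ne0$ for a fixed large $N$. By (3), $V$ stays away from the wall during $[0,\tau]$, and $W$ does so during $[\tau,T]$.

Let $f$ and $f^*$ be the closed-loop solutions starting from $0$ and from $V(0)$. On $[0,\tau]$, the functions $f$ and $f+V$ have the same inflow and outflow, so $f^*=f+V$ there. By (7),
$$
\langle f^*(T)-f(T),W(T)\rangle=\langle V(\tau),W(\tau)\rangle\ne0 .
$$
Thus $f(T)$ and $f^*(T)$ cannot both vanish.

## V. Concluding remarks

For containers satisfying Assumption 1, a constant collision matrix does not change the minimal time of exact boundary control. When only the outflow is measured and Assumption 2 holds, the optimal settling time is twice as long. In that case no admissible strategy improves on the threshold obtained by observing first and acting afterwards.

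Several points remain open. The feedback constructed here is time-dependent and has memory, and its gain comes from a compactness argument, so it is not explicit. We have not treated the critical times themselves. Without Assumption 2, our results only place the optimal settling time in $[T_{\max},2T_{\max}]$. For the nonlinear model we have proved local exact controllability, but no feedback result.

## Appendix

We prove Lemma 1 by the method of characteristics. For each $j$, the map $(t,x)\mapsto z=x-tu_j$ from $(0,T)\times\partial\Omega$ to $\mathbb R^d$ has Jacobian $|u_j\cdot\mathbf n|$. By the area formula, almost every characteristic $t\mapsto z+tu_j$ meets the wall only at finitely many points, and crosses it transversally there. The same formula gives, for $\psi\ge0$,
$$
\int_{\mathbb R^d}\ \sum_{t\in(0,T):\ z+tu_j\in\Gamma_j^\pm}\psi(t,z+tu_j)\,dz=\int_0^T\!\!\int_{\Gamma_j^\pm}\psi\,|u_j\cdot\mathbf n|\,d\Gamma\,dt . \tag{15}
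$$

A solution of $\mathcal Pf=h$ is understood as follows. For almost every $z$, the function $t\mapsto f_j(t,z+tu_j)$ is absolutely continuous on each time interval spent in $\Omega$, with derivative $(Mf+h)_j$. Its value at the start of the interval is given by $f_0$ or $b$. Its value at an exit defines $y_j$.

(i) For $M=0$ this prescription is an explicit formula. In general, we integrate the derivative of $f_j^2$ over these intervals and use (15) to obtain
$$
\|f(t)\|^2+\|y\|_t^2=\|f_0\|^2+\|b\|_t^2+2\int_0^t\langle Mf+h,f\rangle\,dt' .
$$
Picard iteration in the term $Mf$ gives existence. Gronwall's lemma gives uniqueness and (5).

The same computation applied to $f_jg_j$ gives Green's formula. If $\mathcal Pf=0$, $\mathcal P'g=0$ and $g_j=0$ on $\Gamma_j^+$ for all $j$, then
$$
\langle f(T),g(T)\rangle-\langle f_0,g(0)\rangle=\sum_{j=1}^n\int_0^T\!\!\int_{\Gamma_j^-}b_j\,g_j\,|u_j\cdot\mathbf n|\,d\Gamma\,dt . \tag{16}
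$$

(ii) Along a characteristic,
$$
\sup_{t\le T}|F_j(t,z+tu_j)|\le|F_j(0,z)|+\int_0^T|(MF+h)(t,z+tu_j)|\,dt .
$$
The $L^2(dz)$-norm of the right-hand side is at most $C(\|F(0)\|+\|h\|_{L^2})$. A characteristic enters $\Omega$ at most $N_0$ times, so (15) gives the bound on $b$.

(iii) Put $Z(t)=E(t)f_0-f(t)$, so that $Z(0)=0$. Along a characteristic, $Z_j$ is continuous at entries, jumps by $y_j$ at exits, and has derivative $(MZ)_j$ elsewhere. There are at most $N_0$ exits. The Cauchy–Schwarz inequality and (15) give
$$
\|Z(t)\|^2\le2N_0\|y\|_T^2+2T|M|^2\int_0^t\|Z(t')\|^2\,dt' .
$$
Gronwall's lemma yields (6). ∎

## References

[1] J. Auriol and F. Di Meglio. Two-sided boundary stabilization of heterodirectional linear coupled hyperbolic PDEs. *IEEE Trans. Automat. Control*, 63, 2018.

[2] C. Bardos, G. Lebeau, and J. Rauch. Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary. *SIAM J. Control Optim.*, 30:1024–1065, 1992.

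[3] J.-M. Coron and H.-M. Nguyen. Optimal time for the controllability of linear hyperbolic systems in one-dimensional space. *SIAM J. Control Optim.*, 57, 2019.

[4] G. Floridia, H. Takase, and M. Yamamoto. A Carleman estimate and an energy method for a first-order symmetric hyperbolic system. *Inverse Probl. Imaging*, 16, 2022.

[5] R. Gatignol. *Théorie cinétique des gaz à répartition discrète de vitesses*. Springer, 1975.

[6] M. Herty and F. Thein. Stabilization of a multi-dimensional system of hyperbolic balance laws. arXiv:2207.12006, 2022.

[7] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 2nd edition, 1990.

[8] L. Hu, F. Di Meglio, R. Vazquez, and M. Krstic. Control of homodirectional and general heterodirectional linear coupled hyperbolic PDEs. *IEEE Trans. Automat. Control*, 61:3301–3314, 2016.

[9] L. Hu and G. Olive. Null controllability and finite-time stabilization in minimal time of one-dimensional first-order $2\times2$ linear hyperbolic systems. arXiv:2010.15664, 2020.

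[10] L. Hu and G. Olive. Control of 1D first-order linear hyperbolic systems: a brief survey. arXiv:2610.00139, 2026.

[11] J.-L. Joly, G. Métivier, and J. Rauch. Coherent and focusing multidimensional nonlinear geometric optics. *Ann. Sci. École Norm. Sup.*, 28, 1995.

[12] M. V. Klibanov and M. Yamamoto. Exact controllability for the time dependent transport equation. *SIAM J. Control Optim.*, 46, 2007.

[13] P. Koosis. *The Logarithmic Integral I*. Cambridge University Press, 1988.

[14] T. Li. *Controllability and Observability for Quasilinear Hyperbolic Systems*. AIMS and Higher Education Press, 2010.

[15] Z. Li, Q. Lü, Y. Wang, and H. Yang. Exact controllability for stochastic first-order multi-dimensional hyperbolic systems. arXiv:2601.18270, 2026.

[16] T. Platkowski and R. Illner. Discrete velocity models of the Boltzmann equation: a survey on the mathematical aspects of the theory. *SIAM Rev.*, 30:213–255, 1988.

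[17] J. V. Ralston. Solutions of the wave equation with localized energy. *Comm. Pure Appl. Math.*, 22:807–823, 1969.

[18] D. L. Russell. Controllability and stabilizability theory for linear partial differential equations: recent progress and open questions. *SIAM Rev.*, 20:639–739, 1978.

[19] I. R. Shafarevich. *Basic Algebraic Geometry 2*. Springer, 3rd edition, 2013.

[20] L. Tartar. Some remarks on separately convex functions. In *Microstructure and Phase Transition*, IMA Vol. Math. Appl. 54. Springer, 1993.

[21] H. Yang. Boundary stabilization of multi-dimensional first-order quasilinear hyperbolic systems. arXiv:2610.13577, 2026.

[22] H. Yang and W.-A. Yong. Boundary control of multi-dimensional discrete-velocity kinetic models. arXiv:2312.10581, 2023.

[23] H. Yang and W.-A. Yong. Numerical boundary control of multi-dimensional discrete-velocity kinetic models. arXiv:2510.17246, 2025.
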